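# Bayesian Optimisation with Noise-Blind Corruptions: Variance Certificates and the Price of Zero-Cost Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who adds arbitrary values to $T_c$ observations appears at least as dangerous as one with total corruption budget $C=T_c$. We show that it can be polynomially weaker, provided it chooses each corruption after seeing the query but before seeing the noise. For Matérn-$\nu$ objectives on $[0,1]^d$ with Gaussian noise, the minimax regret is, up to logarithmic factors,
$$T^{\frac{\nu+d}{2\nu+d}}+T_c^{\frac{2\nu}{4\nu+3d}}T^{\frac{\nu+3d}{4\nu+3d}}+T_c^{\frac{2\nu}{2\nu+d}}T^{\frac{d}{2\nu+d}}+T_c^{\frac{\nu}{d}}T^{1-\frac{\nu}{d}}.$$
We also determine how much more an algorithm must lose under corruption if it is to remain optimal on clean data. A single algorithm, which is not told $T_c$, attains this second rate for every $T_c$ at once. The two rates agree until $T_c\approx T^{\nu/(2\nu+d)}$ and then separate polynomially.

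## 1 Introduction

Bayesian Optimisation (BO) searches for the maximum of an expensive function from noisy evaluations. Its classical guarantees, such as those for GP-UCB (Srinivas et al., 2012), assume that every evaluation follows the noise model. One failed experiment can void them.

Ezzerg, Bogunovic and Knoblauch (2025) therefore propose a *frequency-constrained* adversary, who adds corruptions of any size in at most $T_c$ of the $T$ rounds. They also ask for *zero-cost robustness*: protection against this adversary should not increase the regret on clean data. Their RCGP-UCB algorithms have sublinear regret for $T_c=T^\alpha$ with $\alpha<1/4$ at best. These algorithms take $T_c$ as an input, and the zero-cost guarantee is proved when that input is zero.

This leaves a natural question. *How much harm can this adversary do, and how much more can it do to an algorithm that pays nothing on clean data?*

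Three lines of earlier work bear on the question. The first bounds the total corruption, $\sum_t|c_t|\le C$ (Lykouris et al., 2018; Bogunovic et al., 2020). Bogunovic et al. (2022) obtain regret $\tilde{\mathcal O}(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$, where $\gamma_T$ is the maximum information gain. For Matérn kernels and deterministic algorithms, Cai and Scarlett (2021) prove the lower bound
$$\Omega\big(C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}}\big).\tag{1}$$
Kang et al. (2023) attain its analogue for Lipschitz functions. Clipping the observations turns $T_c$ unbounded corruptions into a budget $C=\tilde{\mathcal O}(T_c)$, but no such reduction can go below (1).

The second line concerns unknown budgets. If the adversary sees the query, regret becomes linear once the budget exceeds a multiple of the algorithm's clean regret (Bogunovic et al., 2021; He et al., 2022; Kang et al., 2023).

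The third is the statistics of *mean-shift contamination*, in which outliers keep their noise (Cai and Jin, 2010; Kotekal and Gao, 2024; Diakonikolas et al., 2025). It suggests that the additive form of the corruption should matter little. When at most a quarter of the samples are shifted, Kotekal and Gao show that one Gaussian mean can be estimated only logarithmically better than under arbitrary outliers. Polynomial separations between adversaries who do and do not see the data are known in a different problem, high-dimensional mean testing (Canonne et al., 2023).

In this paper we show that the additive form matters polynomially in BO. A few large shifts cannot move a sample mean without raising the sample variance. This does little to repair the estimate, but it tells a sequential learner which estimates to distrust, and the learner can spend its extra queries on those alone.

**Contributions.** First, we introduce a variance certificate and an elimination algorithm built on it. Second, we determine the minimax regret up to logarithmic factors. It is polynomially below (1) for $C=T_c=T^\alpha$ and all $\frac{\nu}{2\nu+d}<\alpha<1$, and it can be attained without knowing the noise distribution. Third, we determine the trade-off between clean and corrupted regret, and attain its zero-cost end without knowing $T_c$. To our knowledge these rates are new.

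## 2 Background

We work in the reproducing kernel Hilbert space (RKHS) setting. Appendix A collects the conventions and standard facts that we use.

### 2.1 Bayesian Optimisation with Matérn Kernels

Let $\mathcal X=[0,1]^d$, and let $k$ be a Matérn kernel of smoothness $\nu>0$ with $k(x,x)=1$. The objective lies in $\mathcal F=\{f:\|f\|_k\le B\}$. In round $t\le T$, a possibly randomised algorithm queries $x_t\in\mathcal X$ and observes
$$y_t=f(x_t)+\epsilon_t+c_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2).$$
The noise level $\sigma>0$ is known unless stated otherwise. The regret is $R_T=\sum_t(\max f-f(x_t))$. We write
$$\rho=d/\nu,\qquad \Delta_{\rm uc}=T^{-\frac1{2+\rho}},\qquad R_{\rm uc}=T\Delta_{\rm uc}=T^{\frac{\nu+d}{2\nu+d}}.$$
Without corruption, the minimax regret is $R_{\rm uc}$ up to logarithmic factors (Scarlett et al., 2017; Li and Scarlett, 2022).

### 2.2 Frequency-Constrained Corruption

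**Definition 1 (Noise-Blind Frequency-Constrained Corruption).** In round $t$ the adversary knows $f$, the whole past and $x_t$. It chooses $c_t\in[-\infty,\infty]$, possibly at random. The noise $\epsilon_t$ is then drawn independently of everything so far. At most $T_c$ of the $c_t$ are nonzero.

This is Definition 1 of Ezzerg et al. read literally: their adversary observes $x_t$ and is not said to observe $\epsilon_t$. Their informal discussion and experiments also allow observations to be overwritten, which our upper bounds do not cover. Some restriction of this kind is necessary, because an adversary who sees $\epsilon_t$ can force the rate (1) with $C=T_c$ (Remark 1). The adversary behind (1) itself does not need to see the noise.

Let $\mathrm{Reg}(\mathcal A,T_c)$ be the supremum of $\mathbb E R_T$ for algorithm $\mathcal A$ over all $f\in\mathcal F$ and all adversaries of Definition 1.

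### 2.3 Zero-Cost Robustness

**Definition 2 (Zero Cost).** An algorithm $\mathcal A$, with all its inputs fixed, has *zero cost* if $\mathrm{Reg}(\mathcal A,0)=\tilde{\mathcal O}(R_{\rm uc})$.

Such an algorithm may be tuned to any value of $T_c$. It must still be rate-optimal if the adversary does nothing.

## 3 Variance Certificates

Suppose that we query one point $m$ times and that $m_c\ll m$ of the answers are corrupted. Moving their mean by $\Delta$ takes shifts of size about $\Delta m/m_c$, which add about $\Delta^2m/m_c$ to the sample variance. On clean data, the sample variance fluctuates by only $m^{-1/2}$. The attack therefore becomes visible at $m\approx m_c^{2/3}\Delta^{-4/3}$, whereas averaging it away takes $m\approx m_c/\Delta$.

To handle unbounded values, we clip outside a wide interval, as with the plateau of Ezzerg et al. With the absolute constant $c_0$ of Lemma 2, set
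$$N=c_0\sigma\sqrt{\log(5T^3)},\qquad L=B+5N,\qquad z_t=\max\{-L,\min\{L,y_t\}\}.$$
A *batch* is a run of $m$ consecutive queries at one point $x$. Its mean is $\bar z=m^{-1}\sum z_t$ and its variance is $s^2=m^{-1}\sum(z_t-\bar z)^2$.

**Lemma 1 (Variance Certificate).** *On an event $E$ of probability at least $1-1/T$, every batch with $m_c$ corrupted rounds satisfies*
$$s^2\le\sigma^2+\frac{2N^2}{\sqrt m}+\frac{4L^2m_c}{m}.\tag{2}$$
*If $m_c\le m/8$, then also $s^2\ge\sigma^2-6N^2/\sqrt m$ and*
$$|\bar z-f(x)|\le\frac N{\sqrt m}+2\sqrt{\frac{m_c}{m}\Big(s^2-\sigma^2+\frac{6N^2}{\sqrt m}\Big)}.\tag{3}$$

By (3), a small variance certifies the mean. By (2), the adversary must spend corruptions to deny us that certificate. The following subroutine uses both facts.

**Algorithm 1: Certify$(x,\Delta,K,n,v)$**

1. For $m=n,2n,4n,\dots$, take a fresh batch of size $m$ at $x$.
2. Return $\bar z$ from the first batch with $s^2\le v+\theta_m$, where $\theta_m=\Delta^2m/(32K)$.

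Here $\Delta$ is the target accuracy, $K$ is the number of corruptions to guard against, and $v$ is a reference value for $\sigma^2$.

## 4 Algorithms and Analysis

### 4.1 Algorithm

Variance-Certified Phased Elimination (VC-PE) has two inputs: the regret $R\ge R_{\rm uc}$ that we accept on clean data, and a cap $\bar K\ge1$ on the number of corruptions to guard against. With $\Lambda=24(1+L)^2$, define
$$n(\Delta)=\lceil\Lambda R\Delta^{\rho-1}\rceil,\qquad K(\Delta)=\min\big\{\bar K,\ R\Delta^{\rho-1},\ R^{3/2}\Delta^{(1+3\rho)/2}\big\}.\tag{4}$$

Let $D=\binom{\lfloor\nu\rfloor+d}{d}$. For a finite set $A\subset\mathcal X$ and $\Delta\in(0,1]$, Lemma 4 constructs $\mathcal O(\Delta^{-\rho})$ nodes $S\subset A$ and weights $\lambda$ such that
$$\sum_{x'\in S}|\lambda(x,x')|\le D,\qquad\Big|f(x)-\sum_{x'\in S}\lambda(x,x')f(x')\Big|\le\Delta\qquad(x\in A,\ f\in\mathcal F).\tag{5}$$

**Algorithm 2: VC-PE$(R,\bar K)$**

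Let $A_0$ be a finite grid with $\max_{A_0}f\ge\max f-\Delta_{\rm uc}$ for all $f\in\mathcal F$. For $j=0,1,\dots$, until the $T$ rounds are used:

1. Set $\Delta_j=2^{-j}$. Compute nodes $S_j$ and weights $\lambda$ satisfying (5) for $(A_j,\Delta_j)$.
2. For each $x'\in S_j$, set $\hat y(x')=\text{Certify}(x',\Delta_j,K(\Delta_j),n(\Delta_j),\sigma^2)$.
3. For each $x\in A_j$, set $\hat f(x)=\sum_{x'\in S_j}\lambda(x,x')\hat y(x')$.
4. Set $A_{j+1}=\{x\in A_j:\hat f(x)\ge\max_{A_j}\hat f-2(D+1)\Delta_j\}$.

The outer loop combines known ideas. These are phased elimination with repeated queries (Bogunovic et al., 2022), local polynomial models (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), and domain splitting to keep bias from being amplified (Maran and Szepesvári, 2026). The new elements are the certificate and the schedule (4).

### 4.2 Theoretical Guarantees

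Our results involve two rates:
$$\mathcal R^\star(T_c)=T\max\Big\{\Delta_{\rm uc},\ \Big(\frac{T_c^2}{T^3}\Big)^{\frac1{4+3\rho}},\ \Big(\frac{T_c}T\Big)^{\frac2{2+\rho}},\ \Big(\frac{T_c}T\Big)^{\frac1\rho}\Big\},\tag{6}$$
$$\mathcal Z_R(T_c)=T\max\Big\{\Delta_{\rm uc},\ \Big(\frac{T_c^2}{R^3}\Big)^{\frac1{1+3\rho}},\ \Big(\frac{T_c}R\Big)^{\frac1{\rho-1}}\Big\}.\tag{7}$$
The last entry of (7) is omitted when $\rho\le1$. Up to a constant factor, (6) is the rate in the abstract. We begin with the algorithm that knows nothing about $T_c$.

**Theorem 1 (Zero-Cost Robustness).** *Let $\mathcal A$ be VC-PE$(R_{\rm uc},R_{\rm uc})$. For every $0\le T_c\le R_{\rm uc}$,*
$$\mathrm{Reg}(\mathcal A,T_c)\lesssim\mathcal Z_{R_{\rm uc}}(T_c)\log^2T.$$
*In particular, $\mathcal A$ has zero cost.*

If $T_c$ is known, the input $R$ trades clean regret against corrupted regret.

**Theorem 2 (Regret for Known $T_c$).** *Let $1\le T_c\le T$ and $\max\{R_{\rm uc},T_c\}\le R\le\mathcal R^\star(T_c)$. Let $\mathcal A$ be VC-PE$(R,T_c)$.*

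*(a) We have $\mathrm{Reg}(\mathcal A,0)\lesssim R\log^2T$ and $\mathrm{Reg}(\mathcal A,T_c)\lesssim\big(\mathcal R^\star(T_c)+\mathcal Z_R(T_c)\big)\log^2T$.*

*(b) For $R=\mathcal R^\star(T_c)$, we have $\mathrm{Reg}(\mathcal A,T_c)\lesssim\mathcal R^\star(T_c)\log^2T$.*

*(c) With one calibration batch added to each phase, (b) holds for any i.i.d. centred $\bar\sigma$-sub-Gaussian noise when only $\bar\sigma$ is known.*

These bounds are tight up to logarithmic factors.

**Theorem 3 (Lower Bounds).** *Let $1\le T_c\le T$. Let $\mathcal A$ be any algorithm, which may know $T_c$.*

*(a) We have $\mathrm{Reg}(\mathcal A,T_c)\gtrsim\mathcal R^\star(T_c)/\sqrt{\log T}$.*

*(b) If $\mathrm{Reg}(\mathcal A,0)\le R$ and $T_c\le R$, then $\mathrm{Reg}(\mathcal A,T_c)\gtrsim\mathcal Z_R(T_c)$.*

*(c) There is a constant $C_1$ such that, if $\mathrm{Reg}(\mathcal A,0)\le R$ and $T_c\ge C_1R$, then $\mathrm{Reg}(\mathcal A,T_c)\gtrsim T$.*

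Part (c) is the known breakdown phenomenon from the introduction, included for completeness. Parts (b) and (c) show that no zero-cost algorithm beats the one in Theorem 1 by more than logarithmic factors at any $T_c=T^\alpha$. This holds even for a competitor designed for that one value of $T_c$. The proofs are in Appendices C and D.

**Conditions for Sublinear Regret.** Let $T_c=T^\alpha$ with $\alpha<1$. The minimax regret is then always sublinear. For zero-cost algorithms there are three regimes (see Appendix E).

- If $\alpha\le\frac{\nu}{2\nu+d}$, the regret can be kept at $\tilde{\mathcal O}(R_{\rm uc})$, so robustness is free.
- If $\frac{\nu}{2\nu+d}<\alpha<\frac{\nu+d}{2\nu+d}$, the best regret is sublinear but polynomially larger than the minimax regret.
- If $\alpha>\frac{\nu+d}{2\nu+d}$, the regret is linear.

The last threshold always exceeds $1/2$. The table gives the regret exponents for $\nu=5/2$.

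| | $d=1$ | $d=5$ |
|---|---|---|
| Minimax | $\max\{\frac7{12},\frac{11+10\alpha}{26},\frac{1+5\alpha}6\}$ | $\max\{\frac34,\frac{7+2\alpha}{10},\frac{1+\alpha}2\}$ |
| Best with zero cost | $\max\{\frac7{12},\frac{9+40\alpha}{44}\}$ for $\alpha\le\frac7{12}$, then $1$ | $\max\{\frac34,\frac{19+8\alpha}{28},\frac14+\alpha\}$ for $\alpha\le\frac34$, then $1$ |
| Lower bound for total budget $C=T^\alpha$ | $\max\{\frac7{12},\frac{2+5\alpha}7\}$ | $\max\{\frac34,\frac{2+\alpha}3\}$ |

For comparison, the RKHS bounds of Ezzerg et al. are sublinear for $\alpha<5/24$ when $d=1$, and for no $\alpha$ when $d=5$.

### 4.3 Discussion

Each corruption term in (6) corresponds to a way of hiding a small peak of $f$.

- **Erasing** subtracts the peak whenever it is queried. This gives the fourth entry.
- **Thinning** subtracts $1/p$ times the peak in a fraction $p$ of those queries. It works until the added variance becomes detectable, and gives the second entry.
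- **A smokescreen** thins more aggressively and spends half the budget on outliers across the whole domain, so that every region looks equally suspicious. This gives the third entry.

The first two attacks imitate clean data. The learner must then explore as little as its clean guarantee requires, which explains the role of $R$ in (7). A smokescreen reveals that an attack is under way but conceals where.

Our results have limits. They need a noise variance that is constant over the domain, and Theorems 1 and 2(a) need its value. They leave logarithmic gaps and do not treat objectives drawn from a GP prior. VC-PE has conservative constants, and we have not tested it empirically.

## 5 Conclusion

We determined, up to logarithmic factors, the minimax regret under noise-blind frequency-constrained corruption and the price of zero-cost robustness. Limiting the number of corruptions forces the adversary to make them large, and large corruptions show in the sample variance. It remains open whether a UCB rule based on robust conjugate GPs, with confidence widths driven by residual variance, can attain the same rates.

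## Appendix A: Notation and Assumptions

Constants, including those hidden by $\lesssim$ and $\gtrsim$, depend only on $d$, the kernel, $B$ and $\sigma$ (or $\bar\sigma$). We assume that $T$ exceeds such a constant. Note that $L^2,\Lambda\lesssim\log T$ and
$$T=\Delta_{\rm uc}^{-2-\rho},\qquad R_{\rm uc}=\Delta_{\rm uc}^{-1-\rho}.\tag{8}$$

By the reproducing property, $|f|\le B$ for all $f\in\mathcal F$, and $\mathcal F$ is uniformly equicontinuous. Hence the grid $A_0$ exists.

The RKHS of $k$ on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2004, Corollary 10.13). The RKHS on $\mathcal X$ consists of the restrictions of these functions, and its norm is the least norm of an extension (Aronszajn, 1950).

We write $\varphi$ for the $\mathcal N(0,\sigma^2)$ density, and $\mathrm{aff}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity. We use the standard inequalities
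$$1-\mathrm{aff}\le\min\{\mathrm{TV},\chi^2/2\},\qquad\mathrm{TV}\le\sqrt{2(1-\mathrm{aff})}.$$

## Appendix B: Structure of the Proofs

Appendix C proves the certificate (Lemmas 1 and 2), analyses one call to Certify (Lemma 3), and constructs the nodes (Lemma 4). These give a general regret bound (Lemma 5), from which Theorems 1 and 2 follow. Appendix D reduces Theorem 3 to the construction of one-dimensional distributions (Lemma 6), and then constructs them (Lemmas 7 and 8).

## Appendix C: Robust Regret Analysis

In this appendix the noise may have any centred law with variance $\sigma^2$ and $\mathbb Ee^{a\epsilon_t}\le e^{a^2\bar\sigma^2/2}$ for all real $a$. We define $N$ with $\bar\sigma$ in place of $\sigma$. For Gaussian noise, $\bar\sigma=\sigma$.

### C.1 High-Probability Event

Let $b_t=c_t$ if $|c_t|\le4N$, and $b_t=0$ otherwise. Let $E$ be the event that, for every interval $I\subset\{1,\dots,T\}$ of length $m$,
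$$\Big|\sum_I\epsilon_t\Big|\le N\sqrt m,\qquad\Big|\sum_I(\epsilon_t^2-\sigma^2)\Big|\le2N^2\sqrt m,\qquad-2\sum_Ib_t\epsilon_t\le\frac12\sum_Ib_t^2+2N^2.\tag{9}$$

**Lemma 2.** *For a large enough absolute constant $c_0$, we have $\mathbb P(E)\ge1-1/T$.*

*Proof.* Fix $I$ and put $\ell=\log(5T^3)$.

The first sum exceeds $\bar\sigma\sqrt{2m\ell}$ in absolute value with probability at most $2e^{-\ell}$.

By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), there is an absolute constant $c_1$ such that the second sum exceeds $c_1\bar\sigma^2(\sqrt{m\ell}+\ell)$ in absolute value with probability at most $2e^{-\ell}$.

Since $b_t$ is determined before $\epsilon_t$ is drawn,
$$\mathbb E\exp\Big(-\frac1{2\bar\sigma^2}\sum_Ib_t\epsilon_t-\frac1{8\bar\sigma^2}\sum_Ib_t^2\Big)\le1.$$
By Markov's inequality, $-2\sum_Ib_t\epsilon_t\le\frac12\sum_Ib_t^2+4\bar\sigma^2\ell$ except with probability $e^{-\ell}$.

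Take $c_0^2=\max\{2,c_1\}$ and a union bound over at most $T^2$ intervals. ∎

The third inequality in (9) is the only place where we use that the adversary does not see the noise.

### C.2 Technical Lemmas

*Proof of Lemma 1.* On $E$ we have $|\epsilon_t|\le N$ for all $t$. Within the batch, put
$$u_t=z_t-f(x),\qquad e_t=u_t-\epsilon_t,\qquad U=m^{-1}\sum e_t^2.$$
If $|c_t|\le4N$, then $|y_t|\le L$, so no clipping occurs and $e_t=b_t$. In particular, at most $m_c$ of the $e_t$ are nonzero.

Since $|u_t|\le2L$,
$$s^2\le m^{-1}\sum u_t^2\le m^{-1}\sum\epsilon_t^2+4L^2m_c/m.$$
Together with (9), this proves (2).

For the remaining claims, we distinguish two kinds of round. If $|c_t|\le4N$, then $u_t^2-\epsilon_t^2=b_t^2+2b_t\epsilon_t$. If $|c_t|>4N$, then $|y_t-f(x)|\ge3N$, and both clipping levels are at least $5N$ from $f(x)$. So $|u_t|\ge3N\ge3|\epsilon_t|$, and
$$u_t^2-\epsilon_t^2-\tfrac12e_t^2=\tfrac12(u_t-\epsilon_t)(u_t+3\epsilon_t)\ge0.$$
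Summing over both kinds of round and using (9) gives
$$m^{-1}\sum u_t^2\ge\sigma^2+\frac U2-\frac{2N^2}{\sqrt m}-\frac{2N^2}m.$$

By (9) and Cauchy–Schwarz, the mean $\bar u=\bar z-f(x)$ satisfies
$$|\bar u|\le N/\sqrt m+\sqrt{m_cU/m}.\tag{10}$$
If $m_c\le m/8$, this gives $\bar u^2\le2N^2/m+U/4$. Therefore
$$s^2=m^{-1}\sum u_t^2-\bar u^2\ge\sigma^2+\frac U4-\frac{6N^2}{\sqrt m}.$$
Since $U\ge0$, this proves the lower bound on $s^2$. Substituting the resulting upper bound on $U$ into (10) proves (3). ∎

**Lemma 3.** *Let $R\ge R_{\rm uc}$, $\Delta\in[\Delta_{\rm uc},1]$, $n=n(\Delta)$ and $K=K(\Delta)$. For all $m\ge n$,*
$$K\le m/8,\qquad N/\sqrt m\le\Delta/2,\qquad6N^2/\sqrt m\le\theta_m/3.\tag{11}$$
*Suppose also that $T_c\le K$, that $|v-\sigma^2|\le\theta_n/3$, and that $E$ holds. Then any value returned by Certify$(x,\Delta,K,n,v)$ is within $\Delta$ of $f(x)$. A call containing $t_c$ corrupted rounds lasts at most $n+64L\sqrt{Kt_c}/\Delta$ rounds.*

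*Proof.* Put $\bar n=R\Delta^{\rho-1}$, so that $m\ge\Lambda\bar n$. By (8), $\bar n\Delta^2\ge1$. By (4), $K\le\min\{\bar n,\Delta^2\bar n^{3/2}\}$. Since $\Lambda\ge\max\{24,600N^2\}$, the first two inequalities in (11) follow. The third follows from
$$\theta_m\sqrt m=\frac{\Delta^2m^{3/2}}{32K}\ge\frac{\Lambda^{3/2}}{32}\ge18N^2.$$

An accepted batch has $s^2-\sigma^2+6N^2/\sqrt m\le2\theta_m$ and $m_c\le K\le m/8$. By (3), its error is at most
$$\Delta/2+2\sqrt{2K\theta_m/m}=\Delta.$$

A rejected batch has $s^2-\sigma^2>2\theta_m/3$. By (2) and (11), it also has $s^2-\sigma^2\le\theta_m/9+4L^2m_c/m$. Hence $4L^2m_c/m>\theta_m/2$, which rearranges to
$$m<16L\sqrt{Km_c}/\Delta.$$

If no batch is rejected, the call lasts at most $n$ rounds. Otherwise, let $m$ be the size of the largest rejected batch. The call then lasts at most $n+2n+\dots+2m<4m$ rounds. This also covers a call cut short by the horizon. ∎

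**Lemma 4.** *For every nonempty finite $A\subset\mathcal X$ and $\Delta\in(0,1]$, there are nodes $S\subset A$ with $|S|\lesssim\Delta^{-\rho}$ and weights satisfying (5). Neither depends on $f$.*

*Proof.* Let $r=\lfloor\nu\rfloor$. Extend $f\in\mathcal F$ to $\mathbb R^d$ with least norm, and write $f(x)=\int F(\omega)e^{i\omega\cdot x}d\omega$. Then $\int|F|^2|\omega|^{2\nu+d}d\omega\lesssim1$.

On a cube of side $h$ and centre $x_0$, consider the real polynomial
$$P(x)=\int_{|\omega|\le1/h}F(\omega)e^{i\omega\cdot x_0}\sum_{l=0}^r\frac{(i\omega\cdot(x-x_0))^l}{l!}\,d\omega.$$
By Taylor's theorem and Cauchy–Schwarz, on this cube
$$|f-P|\lesssim\int|F|\min\{1,(h|\omega|)^{r+1}\}\,d\omega\lesssim\Big(\int\frac{\min\{1,(h|\omega|)^{2r+2}\}}{|\omega|^{2\nu+d}}\,d\omega\Big)^{1/2}.$$
The last integral converges because $0<\nu<r+1$, and it scales as $h^{2\nu}$. So $|f-P|\le C_0h^\nu$ for a constant $C_0$.

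Partition $\mathcal X$ into $\mathcal O(\Delta^{-\rho})$ cubes with $(D+1)C_0h^\nu\le\Delta$. Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $r$. In each cube that meets $A$, consider the vectors $\phi(x)$ of the points of $A$ in that cube. Choose from them a basis of their span with maximal volume, and put the corresponding points in $S$.

By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Take those coefficients as $\lambda(x,\cdot)$, with zero weight on nodes in other cubes. The weights have absolute sum at most $D$ and reproduce $P$ exactly. The error for $f$ is therefore at most $(D+1)C_0h^\nu\le\Delta$. ∎

### C.3 Regret Analysis

**Lemma 5.** *Let $\mathcal A$ be VC-PE$(R,\bar K)$. Suppose that $\Delta_*\in[\Delta_{\rm uc},1]$ and that $K(\Delta)\ge T_c$ on $[\Delta_*,1]$. Then*
$$\mathrm{Reg}(\mathcal A,T_c)\lesssim T\Delta_*+\Big(R+\sup_{\Delta\in[\Delta_*,1]}\sqrt{T_cK(\Delta)\Delta^{-\rho}}\Big)\log^2T.$$

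*Proof.* The complement of $E$ contributes at most $2B$, so assume that $E$ holds. Let $j_*\lesssim\log T$ be the first index with $\Delta_{j_*}<\Delta_*$.

*1. Elimination is correct.* In each completed phase $j<j_*$, Lemma 3 and (5) give $|\hat f-f|\le(D+1)\Delta_j$ on $A_j$. By induction, a maximiser of $f$ over $A_0$ belongs to $A_{j+1}$. Every point of $A_{j+1}$ is then within $4(D+1)\Delta_j+\Delta_{\rm uc}$ of optimal.

So each query in phase $j<j_*$ costs $\mathcal O(\Delta_j)$. For $j=0$ this follows from $|f|\le B$. The sets $A_j$ are nonempty and nested, so every query from phase $j_*$ onwards costs $\mathcal O(\Delta_*)$, whatever the later estimates are.

*2. The early phases are cheap.* By Lemma 3 and Cauchy–Schwarz over the nodes, phase $j<j_*$ lasts at most
$$|S_j|\,n(\Delta_j)+64L\sqrt{K(\Delta_j)|S_j|T_c}\,/\Delta_j$$
rounds. Since $|S_j|\lesssim\Delta_j^{-\rho}$ and $n(\Delta_j)\le2\Lambda R\Delta_j^{\rho-1}$, its regret is at most a constant times
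$$\Lambda R+L\sqrt{T_cK(\Delta_j)\Delta_j^{-\rho}}.$$
Summing over $j<j_*$ completes the proof. ∎

We record one consequence of (7). If $R\ge\max\{1,T_c\}$, then $\mathcal Z_R(T_c)\le T$, and
$$T_c\le R\Delta^{\rho-1}\quad\text{and}\quad T_c\le R^{3/2}\Delta^{(1+3\rho)/2}\qquad\text{for all }\Delta\in[\mathcal Z_R(T_c)/T,\,1].\tag{12}$$
For $\rho\le1$, the first inequality holds simply because $T_c\le R$.

*Proof of Theorem 1.* Put $\Delta_*=\mathcal Z_{R_{\rm uc}}(T_c)/T$. By (12), Lemma 5 applies. Since $R_{\rm uc}\le T\Delta_*$, it remains to show that $T_cK(\Delta)\Delta^{-\rho}\le T^2\Delta_*^2$ on $[\Delta_*,1]$.

If $\rho\le2$, we use $K(\Delta)\le R_{\rm uc}$, the second inequality of (12) at $\Delta_*$, and (8):
$$T_cK(\Delta)\Delta^{-\rho}\le R_{\rm uc}^{5/2}\Delta_*^{(\rho-3)/2}\Delta_*^2\le R_{\rm uc}^{5/2}\Delta_{\rm uc}^{(\rho-3)/2}\Delta_*^2=T^2\Delta_*^2.$$

If $\rho>2$, we use $K(\Delta)\le R_{\rm uc}\Delta^{\rho-1}$ and the first inequality of (12) at $\Delta_*$:
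$$T_cK(\Delta)\Delta^{-\rho}\le R_{\rm uc}^2\Delta_*^{\rho-2}\le R_{\rm uc}^2\le T^2\Delta_*^2.\qquad∎$$

*Proof of Theorem 2.* (a) For the clean bound, apply Lemma 5 with no corruptions and $\Delta_*=\Delta_{\rm uc}$.

For the corrupted bound, put $\Delta_*=\max\{\mathcal R^\star(T_c),\mathcal Z_R(T_c)\}/T$. By (12), $K(\Delta)=T_c$ on $[\Delta_*,1]$. The third entry of (6) gives $T_c\Delta_*^{-\rho/2}\le T\Delta_*$. Also $R\le T\Delta_*$, so Lemma 5 gives the claim.

(b) Let $R=\mathcal R^\star(T_c)$ and $\delta=R/T$. The third entry of (6) shows that $R\ge T_c$, so (a) applies. The second entry gives $T_c^2/R^3\le\delta^{1+3\rho}$, and the fourth gives $T_c/R\le\delta^{\rho-1}$. Hence $\mathcal Z_R(T_c)\le R$.

(c) At the start of the phase with accuracy $\Delta$, take a batch of size $m=\lceil n\Delta^{-\rho}\rceil$ at any active point, where $n=n(\Delta)$. Use its variance as $v$ throughout the phase.

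Consider a phase with $\Delta\ge\Delta_*=R/T$, so that $K=T_c$. The third entry of (6) gives $R^2\Delta^\rho\ge T_c^2$, and hence $n^2\ge\Lambda^2T_c^2\Delta^{\rho-2}$. Since $\Lambda\ge96L$,
$$\frac{4L^2T_c}{m}\le\frac{128L^2T_c^2\Delta^{\rho-2}}{n^2}\,\theta_n\le\frac{128L^2}{\Lambda^2}\,\theta_n\le\frac{\theta_n}9.$$
Lemma 1 and (11) now give $|v-\sigma^2|\le\theta_n/3$ on $E$, so Lemma 3 applies. The extra batch costs $\mathcal O(m\Delta)=\mathcal O(\Lambda R)$ regret. The proofs of Lemma 5 and part (b) are otherwise unchanged. ∎

## Appendix D: Lower Bounds

### D.1 Reduction to One Dimension

We use the standard family of bumps (Bull, 2011; Cai and Scarlett, 2021). Fix a smooth function $\psi\ge0$ with maximum $1$ and compact support in $(0,1)^d$. For $J\ge1$, scaling gives
$$\|\psi(J\,\cdot)\|_{H^{\nu+d/2}}\le J^\nu\|\psi\|_{H^{\nu+d/2}}.$$
Split $\mathcal X$ into $J^d$ cubes, with $J=\lfloor(c/\Delta)^{1/\nu}\rfloor$ for a small constant $c$.

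For every $\Delta$ up to some constant $\Delta_{\max}$, we obtain disjoint open cubes $Q_0,\dots,Q_M$ with $M\ge4$ and $M\gtrsim\Delta^{-\rho}$. Each $Q_i$ supports a function $g_i\ge0$ with maximum $\Delta$ and $\|g_i\|_k\le B/2$.

A *disguise* with parameters $(p,q,\eta)$ is a measurable family $(G_a)_{a\in[0,\Delta]}$ of probability measures on $\mathbb R$ such that, for all $a$,
$$G_0(\{0\})\ge1-q,\qquad G_a(\{a\})\ge1-p-q,\qquad\mathrm{aff}(G_a*\varphi,\,G_0*\varphi)\ge1-\eta.$$
For real $n>0$, we call $(\Delta,n)$ *feasible* if some disguise satisfies
$$qT+pn\le T_c/8\qquad\text{and}\qquad n\eta\le1/128.$$

**Lemma 6.** *Let $\Delta\le\Delta_{\max}$. Then $\mathrm{Reg}(\mathcal A,T_c)\ge T\Delta/16$ in each of the following cases.*

*(i) The pair $(\Delta,n)$ is feasible for $n=2T/M$.*

*(ii) $\mathrm{Reg}(\mathcal A,0)\le R$, and $(\Delta,n)$ is feasible with $q=0$ for $n=2\min\{T,2R/\Delta\}/M$.*

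*Proof.* *1. A rarely visited cube.* Let $\mathbb P_0$ be the law of the queries and observations when
$$y_t=g_0(x_t)/2+W_t+\epsilon_t,\tag{13}$$
with independent $W_t\sim G_0$. Let $V_i$ count the queries in $Q_i$. We always have $\sum_{i\ge1}\mathbb E_0V_i\le T$.

In case (ii), $\mathbb P_0$ is the clean run on the objective $g_0/2$. Each query in $Q_1\cup\dots\cup Q_M$ then costs $\Delta/2$, so the sum is also at most $2R/\Delta$.

In both cases some $i\ge1$ has $\mathbb E_0V_i\le n/2$. For this $i$, we have $\mathbb P_0(V_i\le n)\ge1/2$.

*2. The attack.* Take the objective $f=g_0/2+g_i\in\mathcal F$. The adversary draws $W_t\sim G_{g_i(x_t)}$ and sets $c_t=W_t-g_i(x_t)$, ignoring the budget for now. Call the resulting law $\mathbb P_1$. The observations again have the form (13), and their conditional law differs from that under $\mathbb P_0$ only when $x_t\in Q_i$.

Let $\mathbb P'$ be the hybrid law that generates $W_t$ as $\mathbb P_1$ does on the first $\lfloor n\rfloor$ visits to $Q_i$, and as $\mathbb P_0$ does otherwise. Then $\mathbb P'(V_i\le n)=\mathbb P_1(V_i\le n)$.

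We may assume $\eta\le1$. Consider a history after which $l$ of these $\lfloor n\rfloor$ visits remain. We claim that the conditional laws of the future under $\mathbb P'$ and $\mathbb P_0$ have affinity at least $(1-\eta)^l$. This follows by backward induction on time. The next query has the same law under both. The next observation also has the same law, unless it uses up one of the $l$ visits, in which case its two laws have affinity at least $1-\eta$.

Thus $\mathrm{aff}(\mathbb P',\mathbb P_0)\ge1-n\eta$, and so $\mathrm{TV}(\mathbb P',\mathbb P_0)\le1/8$. Hence $\mathbb P_1(V_i\le n)\ge3/8$.

*3. The budget.* Let $Y$ count the corrupted rounds, excluding visits to $Q_i$ after the first $\lfloor n\rfloor$. Then $\mathbb E_1Y\le qT+pn\le T_c/8$. By Markov's inequality, the event $\{V_i\le n,\ Y\le T_c\}$ has probability at least $1/4$.

On this event there are at most $T_c$ corruptions in total. The run is therefore unchanged if the adversary stops when its budget is spent. Each query outside $Q_i$ costs at least $\Delta/2$, and $n\le T/2$. So $R_T\ge T\Delta/4$ on this event. ∎

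### D.2 Erasing and Thinning

For $p\in(0,1)$ and $a\in[0,\Delta]$, let $\mu_a=(1-p)\delta_a+p\,\delta_{a-a/p}$, where $\delta_u$ is the point mass at $u$. A variable $W\sim\mu_a$ satisfies
$$\mathbb EW=0,\qquad\mathbb EW^2\le\Delta^2/p,\qquad|W|\le\Delta/p.\tag{14}$$

**Lemma 7.** *The pair $(\Delta,n)$ is feasible with $q=0$ whenever*
$$16n\le\max\big\{\sigma^2/\Delta^2,\ 2T_c,\ (\sigma^2T_c/\Delta^2)^{2/3}\big\}.$$

*Proof.* If $16n\le\sigma^2/\Delta^2$, take $G_a=\delta_a$ and $p=0$. The affinity is $e^{-a^2/(8\sigma^2)}$, so $\eta=\Delta^2/(8\sigma^2)$ works.

If $8n\le T_c$, take $G_a=\delta_0$, $p=1$ and $\eta=0$.

Otherwise $16n\le(\sigma^2T_c/\Delta^2)^{2/3}$. Take $p=T_c/(8n)<1$ and $G_a=\mu_a$. Then
$$\frac{n\Delta^4}{p^2\sigma^4}=\frac{64n^3\Delta^4}{T_c^2\sigma^4}\le\frac1{64},\qquad\frac{\Delta^2}{p^2\sigma^2}=\frac{n\Delta^4}{p^2\sigma^4}\cdot\frac{\sigma^2}{n\Delta^2}\le\frac14.$$
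Let $W,W'\sim\mu_a$ be independent, so that $|WW'|\le\sigma^2$. A Gaussian integral, the bound $e^u\le1+u+u^2$ for $|u|\le1$, and (14) give
$$\chi^2(\mu_a*\varphi\,\|\,\varphi)=\mathbb Ee^{WW'/\sigma^2}-1\le\frac{(\mathbb EW^2)^2}{\sigma^4}\le\frac{\Delta^4}{p^2\sigma^4}\le\frac1{64n}.$$
So $\eta=1/(128n)$ works. ∎

### D.3 The Smokescreen

The next construction makes characteristic functions agree on a long interval. We borrow this device from lower bounds for estimating a null distribution (Cai and Jin, 2010; Kotekal and Gao, 2024). Here the two contamination rates are very unequal, and it is their product $pq$ that matters.

**Lemma 8.** *There is a constant $c_2>0$ such that $(\Delta,n)$ is feasible whenever $n\le T$ and $n\le c_2T_c^2/(T\Delta^2\log T)$.*

*Proof.* By Lemma 7 we may assume $8n>T_c$. Put $q=T_c/(16T)$ and $p=T_c/(16n)$. Then $q\le p<1$ and $qT+pn=T_c/8$.

Fix a real, even Schwartz function $\zeta$ whose Fourier transform $\hat\zeta(\omega)=\int\zeta(u)e^{-i\omega u}du$ equals $1$ on $[-1,1]$. Choose $C_\zeta\ge1$ with
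$$\sup_{|u'|\le1}|\zeta''(u-u')|\le\frac{C_\zeta}{\pi(1+u^2)}\qquad\text{for all }u.$$
Define
$$\Omega=\frac{\sqrt{8\log T}}{\sigma},\qquad\zeta_\Omega(u)=\Omega\zeta(\Omega u),\qquad w(u)=\frac{\Omega}{\pi(1+\Omega^2u^2)}.$$
The function $w$ is a Cauchy density. Since $pq=T_c^2/(256nT)$, a small enough $c_2$ ensures that
$$C_\zeta\Omega^2\Delta^2\le pq.\tag{15}$$

*1. The disguise.* Let $h_a=\mu_a*\zeta_\Omega-\zeta_\Omega$, which has integral zero. By (14), (15) and $q\le p$, a variable $W\sim\mu_a$ has mean zero and satisfies $|\Omega W|\le1$. Taylor's theorem then gives
$$|h_a(u)|\le\tfrac12\Omega^3\,\mathbb EW^2\sup_{|u'|\le1}|\zeta''(\Omega u-u')|\le\frac{C_\zeta\Omega^2\Delta^2}{p}\,w(u)\le q\,w(u).$$
Therefore
$$G_a=(1-q)\mu_a+\big(qw(u)-(1-q)h_a(u)\big)\,du$$
is a probability measure. We have $G_0=(1-q)\delta_0+qw(u)\,du$ and $G_a(\{a\})\ge(1-q)(1-p)\ge1-p-q$.

*2. Indistinguishability.* By construction,
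$$(G_a-G_0)*\varphi=(1-q)(\mu_a-\delta_0)*\xi,\qquad\text{where }\xi=\varphi-\zeta_\Omega*\varphi.$$
Hence $\mathrm{TV}(G_a*\varphi,G_0*\varphi)\le\|\xi\|_1$.

The transform $\hat\xi(\omega)=(1-\hat\zeta(\omega/\Omega))e^{-\sigma^2\omega^2/2}$ vanishes on $[-\Omega,\Omega]$. It follows that, for all $\omega$,
$$|\hat\xi(\omega)|+|\hat\xi'(\omega)|\lesssim e^{-\sigma^2\Omega^2/4}(1+|\omega|)e^{-\sigma^2\omega^2/4}.$$
By Cauchy–Schwarz and Plancherel's theorem,
$$\|\xi\|_1\lesssim\big\|(1+u^2)^{1/2}\xi\big\|_2\lesssim\|\hat\xi\|_2+\|\hat\xi'\|_2\lesssim e^{-\sigma^2\Omega^2/4}=T^{-2}.$$
So we may take $\eta\lesssim T^{-2}$, and then $n\eta\le1/128$ for large $T$. ∎

### D.4 Proof of Theorem 3

Below, $c>0$ is a small constant. Each entry of (6) and (7) is at most $1$ in the range considered, so $c\le\Delta_{\max}$ ensures $\Delta\le\Delta_{\max}$.

(a) In Lemma 6(i) we have $n\lesssim T\Delta^\rho$. Consider four choices of $\Delta$.

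| Choice of $\Delta$ | Consequence | Feasible by |
|---|---|---|
| $c\,\Delta_{\rm uc}$ | $n\lesssim c^{2+\rho}\Delta^{-2}$ | Lemma 7 |
| $c\,(T_c^2/T^3)^{1/(4+3\rho)}$ | $n\lesssim c^{4/3+\rho}(T_c/\Delta^2)^{2/3}$ | Lemma 7 |
| $c\,\big(T_c^2/(T^2\log T)\big)^{1/(2+\rho)}$ | $n\lesssim c^{2+\rho}T_c^2/(T\Delta^2\log T)$ | Lemma 8 |
| $c\,(T_c/T)^{1/\rho}$ | $n\lesssim c^\rho T_c$ | Lemma 7 |

For small $c$, each choice is feasible and gives $\mathrm{Reg}(\mathcal A,T_c)\ge T\Delta/16$. Since $(\log T)^{1/(2+\rho)}\le\sqrt{\log T}$, this proves (a).

(b) The first entry of (7) is covered by the first row of the table. For the others we use Lemma 6(ii), where $n\lesssim R\Delta^{\rho-1}$.

The choice $\Delta=c(T_c^2/R^3)^{1/(1+3\rho)}$ gives $n\lesssim c^{1/3+\rho}(T_c/\Delta^2)^{2/3}$. If $\rho>1$, the choice $\Delta=c(T_c/R)^{1/(\rho-1)}$ gives $n\lesssim c^{\rho-1}T_c$. For small $c$, Lemma 7 applies to both.

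(c) Take $\Delta=\Delta_{\max}$ in Lemma 6(ii), so that $n\le R/\Delta_{\max}$. Lemma 7 applies once $T_c\ge8R/\Delta_{\max}$. ∎

**Remark 1 (Two Other Adversaries).** The erasing attack $G_a=\delta_0$ has total magnitude at most $n\Delta$ on the event $\{V_i\le n\}$. With $n\lesssim T\Delta^\rho$, it fits a total budget $C\le T$ when $\Delta=c(C/T)^{1/(1+\rho)}$. This recovers (1) in our setting, including for randomised algorithms.

An adversary who sees $\epsilon_t$ can produce the same law of observations through a maximal coupling of $\mathcal N(a,\sigma^2)$ and $\mathcal N(0,\sigma^2)$. It then corrupts each visit to $Q_i$ with probability at most $p=\Delta/\sigma$. The proof of Lemma 6 uses only the law of the observations and the corruption probabilities. It therefore gives (1) with $C=T_c$ for this adversary.

## Appendix E: Comparison of the Rates

Let $T_c=T^\alpha$ with $\alpha<1$, and put $\tau=(2+\rho)\alpha$. Divide each rate by $R_{\rm uc}$ and take logarithms to base $1/\Delta_{\rm uc}$. By (8), the results are as follows.

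| Rate | Exponent |
|---|---|
| $\mathcal R^\star(T_c)$ | $\max\big\{0,\ \frac{2(\tau-1)}{4+3\rho},\ \frac{2\tau-2-\rho}{2+\rho},\ \frac{\tau-2}{\rho}\big\}$ |
| $\mathcal Z_{R_{\rm uc}}(T_c)$ | $\max\big\{0,\ \frac{2(\tau-1)}{1+3\rho},\ \frac{\tau-2}{\rho-1}\big\}$, with the last entry only if $\rho>1$ |
| (1) with $C=T_c$ | $\frac{\tau-1}{1+\rho}$ |

For $\tau\le1$, that is $\alpha\le\nu/(2\nu+d)$, the first two rows vanish. Now let $\tau>1$.

*The first row is strictly below the third.* For its first two entries, this follows from $0<\frac2{4+3\rho}<\frac1{1+\rho}$. The last two correspond to powers of $T_c/T$ in (6), and both powers exceed $\frac1{1+\rho}$.

*For $\tau\le1+\rho$, the first row is strictly below the second.* This is clear for its first two entries. For the last two there are two cases.

- If $\rho\le2$, the third entry dominates the fourth. It is below $\frac{2(\tau-1)}{1+3\rho}$ at $\tau=1$ and at $\tau=1+\rho$, and hence in between by linearity.
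- If $\rho>2$, the fourth entry dominates the third. It is either nonpositive or below $\frac{\tau-2}{\rho-1}$.

Finally, let $\tau>1+\rho$, that is $\alpha>(\nu+d)/(2\nu+d)$. Theorem 3(c) then gives linear regret for every zero-cost algorithm, while $\mathcal R^\star(T_c)$ remains polynomially smaller than $T$.
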